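# Tree Learning: A Short Proof of the Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning a hierarchical tree on $n$ points from labeled tuples drawn from an arbitrary distribution. Avdiukhin et al. (2023) showed that the sample complexity is linear in $n$, by proving that the Natarajan dimension of labeled triplets is exactly $n-2$. We give a short, elementary proof of their theorem. The upper bound comes from one induction, which contracts a set of points to a single point. It handles binary and non-binary trees, and tuples of every size, at the same time.

## 1 Introduction

Hierarchies are a standard way to organize data in statistics and biology, and they are often inferred from small local comparisons. Shown a trout, a salmon and an oak, a labeler reports that the oak splits off first. More generally, the label of a $k$-tuple is the tree that the hierarchy induces on it. How many labeled tuples are needed to predict the labels of new ones?

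Counting trees shows that $O(n\log n)$ samples suffice for constant error. Avdiukhin, Yaroslavtsev, Vainstein, Fischer, Das and Mirza (2023) proved that the answer is $\Theta(n)$. The learning bounds below are theirs. Our contribution is a simpler proof.

### 1.1 Our Results

**PAC learning.** The learner receives independent labeled tuples from an unknown distribution. With probability at least $1-\delta$, its error must be within $\epsilon$ of the error of the best tree. The problem is *realizable* if some tree has error zero, and *agnostic* if no such promise is made.

**Theorem 1.1 (Informal version of Theorem 4.3).** *For constant $k$, learning hierarchically labeled $k$-tuples takes $\Theta(n/\epsilon)$ samples in the realizable case and $\Theta(n/\epsilon^2)$ samples in the agnostic case, up to factors logarithmic in $1/\epsilon$ and $1/\delta$. This holds for both binary and non-binary trees.*

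We also recover the exact dimension behind this theorem.

**Theorem 1.2 (Special case of Theorem 4.2).** *For both binary and non-binary trees on $n\ge3$ points, labeled triplets have Natarajan dimension $n-2$.*

The only outside result used for Theorem 1.1 is the standard conversion from Natarajan dimension to sample complexity, which the original proof also uses. Theorem 1.2 is proved from scratch.

**Online learning.** The original paper also proves a $\Theta(n\log n)$ mistake bound and corresponding regret bounds. These are independent of the PAC theorem. For completeness, Appendix A derives them by binary search.

### 1.2 Our Techniques

**Natarajan dimension.** Write $[a,b\,|\,c]$ for the constraint that $c$ splits off before $a$ and $b$ are separated. We record only whether a tree satisfies this constraint. Color a set of leaves containing $a,b,c$ according to the first split of that set. Each answer restricts the coloring:

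- *Yes* forces $a$ and $b$ to have the same color.
- *No* forces $c$ to take the color of $a$ and $b$ whenever those two agree.

Suppose that we have already identified some points that must share a color. If $a$ and $b$ are still distinct, *yes* identifies them. If they coincide, *no* identifies them with $c$. So every question can supply one identification, unless all three of its points already coincide.

Lemma 3.5 shows that, given $n-1$ questions, some set of at least two points can be forced to have one color using only the questions inside it. No tree can split such a set.

**Example.** Ask about $[a,b\,|\,c]$, $[a,b\,|\,d]$ and $[c,d\,|\,b]$, and answer *yes*, *no*, *yes*. At the first split of $\{a,b,c,d\}$, these answers put $b$ with $a$, then $d$ with both, and then $c$ with all three. Hence no tree gives these answers.

**Non-binary trees.** The two rules hold however many children a node has. Also, any two labels of a $k$-tuple differ on some yes/no question. Neither non-binary trees nor larger tuples therefore need a separate argument.

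### 1.3 Related Work

The proof of Avdiukhin et al. (2023) has three stages. The first finds a contradictory labeling of any $n-1$ triplets, through a four-case analysis of an extremal spanning forest. The second modifies this labeling to use only two prescribed labels per triplet. The third treats non-binary trees, with a new closure operation and three further cases. Lemma 3.5 replaces all three stages. We keep their idea of a *closed set* as the obstruction, and their lower-bound construction.

Huber, Moulton and Steel (2018) had earlier characterized the families of $m$ triplets for which all $3^m$ binary labelings are consistent, and deduced that $m\le n-2$. Their proof relies on a Hall-type theorem of Dress and Steel (2009). A theorem of Lovász (1970) on choosing a forest from a hypergraph is also closely related. These results correspond to the first stage above.

Arvanitakis, Chatziafratis, Luo and Makarychev (2026) proved a $\Theta(n)$ bound for unrooted quartets, which recovers the triplet bound up to a constant factor. They encode labels by signs of polynomials and apply the theorem of Warren (1968), a tool used for contrastive learning by Alon et al. (2024). That argument does not give the exact value $n-2$.

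The two coloring rules come from tree reconstruction. The rule for *yes* underlies the algorithm of Aho, Sagiv, Szymanski and Ullman (1981). The rule for *no* is the treatment of forbidden triplets by He, Huynh, Jansson and Sung (2005). Applying induction both to a subset and to what remains is in the spirit of the proof of Hall's theorem by Halmos and Vaughan (1950).

## 2 Preliminaries

Throughout, $V$ is a set of $n$ points and $3\le k\le n$.

**Definition 2.1.** A *hierarchical tree* on $V$ is a rooted tree with leaf set $V$ whose internal nodes have at least two children each. It is *binary* if they have exactly two. A *cluster* is the set of leaves in the subtree of a node. Trees with the same clusters are regarded as equal.

**Triplet constraints.** For distinct points $a,b,c$, a tree *satisfies* $[a,b\,|\,c]$ if some cluster contains $a$ and $b$ but not $c$. Otherwise it *violates* the constraint. The following fact is standard.

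**Fact 2.2.** *Two different hierarchical trees on the same set disagree on some triplet constraint.*

*Proof.* Some set $C$ is a cluster of one tree, say $T_1$, and not of the other, $T_2$. Let $u$ be the least common ancestor of $C$ in $T_2$. There are $a,b\in C$ below different children of $u$, and there is a leaf $c\notin C$ below $u$. Then $T_1$ satisfies $[a,b\,|\,c]$ and $T_2$ violates it. ∎

**$k$-tuple constraints.** A *$k$-tuple* is a $k$-element subset $t\subseteq V$. Its *label* under $T$ is the tree $T|_t$ on $t$ whose clusters are the nonempty intersections of $t$ with clusters of $T$. Thus $T$ and $T|_t$ agree on every triplet constraint inside $t$.

Let $H_k^*(V)$ be the class of maps $t\mapsto T|_t$ given by all hierarchical trees, and let $H_k(V)$ be the subclass given by binary trees. Ordering $V$ identifies each tuple with $\{1,\dots,k\}$, so the size of the label set depends only on $k$.

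**Sample complexity.** For a class $H\subseteq Y^X$, let $m_H^a(\epsilon,\delta)$ be the least number of samples with which some learner, for every distribution on $X\times Y$, has error within $\epsilon$ of the best member of $H$ with probability at least $1-\delta$. Define $m_H^r(\epsilon,\delta)$ in the same way, considering only distributions on which some member of $H$ has error zero.

**Definition 2.3 (Natarajan, 1989).** A set $\{x_1,\dots,x_m\}\subseteq X$ is *N-shattered* by $H$ if each $x_i$ can be assigned two distinct labels so that all $2^m$ ways of choosing between them are realized by members of $H$. The *Natarajan dimension* $\operatorname{NDim}(H)$ is the largest size of such a set.

**Lemma 2.4 (Ben-David et al., 1995; see Daniely et al., 2015, Section 3).** *There are absolute constants $c_1,c_2>0$ such that, if $Y$ is finite, $d=\operatorname{NDim}(H)\ge2$, and $\epsilon,\delta>0$ are below a sufficiently small absolute constant, then*

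$$
c_1\frac{d+\log\frac1\delta}{\epsilon}\le m_H^r(\epsilon,\delta)\le c_2\frac{d\log|Y|\log\frac1\epsilon+\log\frac1\delta}{\epsilon},
$$

$$
c_1\frac{d+\log\frac1\delta}{\epsilon^2}\le m_H^a(\epsilon,\delta)\le c_2\frac{d\log|Y|+\log\frac1\delta}{\epsilon^2}.
$$

## 3 Contradictory answers

In this section we show that trees cannot shatter $n-1$ triplet constraints in the ordinary VC sense.

**Theorem 3.1.** *For any list of $m\ge n-1$ triplet constraints on $V$, there is a set $I\subseteq\{1,\dots,m\}$ such that no hierarchical tree satisfies the constraints indexed by $I$ and violates the others.*

### 3.1 Closed sets

We view a constraint $[a,b\,|\,c]$ as a question $(a,b,c)$. A tree answers *yes* if it satisfies the constraint, and *no* otherwise. Since we will identify points, we allow two entries of a question to coincide.

**Definition 3.2 (Questions).** A *question* on a finite set $W$ is an ordered triple $(a,b,c)\in W^3$ whose entries are not all equal. A coloring $\chi$ of $W$, with any number of colors, *respects* an answer to this question if it obeys the corresponding rule:

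$$
\textit{yes:}\quad \chi(a)=\chi(b),
\qquad\qquad
\textit{no:}\quad \chi(a)=\chi(b)\ \Longrightarrow\ \chi(a)=\chi(c).
$$

A family $Q$ of questions may contain repetitions, which count as separate members. We write $Q[S]$ for the subfamily of questions with all entries in $S$.

**Definition 3.3 (Closed set).** A family of questions *binds* a set $S$ if its members can be answered so that every coloring respecting the answers is constant on $S$. The set $S$ is *closed* with respect to $Q$ if $|S|\ge2$ and $Q[S]$ binds $S$.

A family that binds $S$ still does so after more questions are added. Whether $S$ is closed depends only on $S$ and $Q[S]$.

**Lemma 3.4.** *Let $Q$ be a family of questions on $V$, each with three distinct entries. If some set $S$ is closed with respect to $Q$, then $Q$ can be answered in a way that agrees with no hierarchical tree.*

*Proof.* Answer $Q[S]$ so as to bind $S$, and answer the other questions arbitrarily. Suppose that a tree $T$ gives these answers. Let $u$ be the least common ancestor of $S$. Color each point of $S$ by the child of $u$ whose subtree contains it, and color the other points arbitrarily. This coloring $\chi$ is not constant on $S$.

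Consider $(a,b,c)\in Q[S]$. If $\chi(a)\ne\chi(b)$, every cluster containing $a$ and $b$ contains $S$, so $T$ answers *no*. If $\chi(a)=\chi(b)\ne\chi(c)$, the cluster of a child of $u$ contains $a,b$ but not $c$, so $T$ answers *yes*. Hence $\chi$ respects all answers to $Q[S]$ and must be constant on $S$, a contradiction. ∎

### 3.2 Finding a closed set

**Lemma 3.5.** *If $|W|\ge2$ and $Q$ is a family of at least $|W|-1$ questions on $W$, then some subset of $W$ is closed with respect to $Q$.*

*Proof.* Take a counterexample with $|W|$ smallest, and fix a question $q=(a,b,c)$ in $Q$. By itself, $q$ binds a set of two points: answer *yes* if $a\ne b$, and *no* if $a=b$. Let $B\subseteq W$ be a largest set such that

$$
P=Q[B]\cup\{q\}\quad\text{binds } B.
$$

Then $|B|\ge2$, and $B\ne W$ because $W$ is not closed. The family $Q[B]$ has at most $|B|-2$ members, since otherwise $(B,Q[B])$ would be a smaller counterexample. Hence $|P|\le|B|-1$.

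Delete the questions of $P$ and contract $B$ to a single point $\beta$. The resulting set $W'$ has $|W|-|B|+1$ points, so $2\le|W'|<|W|$. The resulting family $Q'$ has at least $|W|-|B|=|W'|-1$ members. They are still questions, because none had all its entries in $B$. By minimality, some $S\subseteq W'$ is closed with respect to $Q'$. We have $\beta\in S$, since otherwise $Q'[S]\subseteq Q[S]$ and $S$ would be closed with respect to $Q$.

Let $B^+=B\cup(S\setminus\{\beta\})$, which is larger than $B$. Answer $P$ so as to bind $B$. Answer $Q'[S]$ so as to bind $S$, and copy these answers to the corresponding questions of $Q\setminus P$. A coloring of $W$ respecting both sets of answers is constant on $B$, so it defines a coloring of $W'$. That coloring respects the answers to $Q'[S]$, so it is constant on $S$. The original coloring is therefore constant on $B^+$. All questions used belong to $Q[B^+]\cup\{q\}$, so this family binds $B^+$, contradicting the choice of $B$. ∎

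*Proof of Theorem 3.1.* Apply Lemma 3.5 with $W=V$, and then Lemma 3.4. Let $I$ index the questions answered *yes*. ∎

## 4 PAC-learning and Natarajan Dimension

We begin with the lower bound, using the construction of Avdiukhin et al. (2023).

**Lemma 4.1.** $\operatorname{NDim}(H_k(V))\ge n-k+1$.

*Proof.* Fix a set $A$ of $k-1$ points, a binary tree $T_A$ on $A$, and distinct $a_1,a_2\in A$. For each $v\in V\setminus A$, take the tuple $A\cup\{v\}$. For $j=1,2$, its $j$-th label is obtained from $T_A$ by replacing the leaf $a_j$ with a node whose children are $a_j$ and $v$. These two labels are distinct.

Given a choice of labels, let $R_j$ be the set of points $v$ that receive label $j$. Replacing each leaf $a_j$ of $T_A$ with any binary tree on $\{a_j\}\cup R_j$ realizes this choice. ∎

**Theorem 4.2.** *For all $3\le k\le n$,*

$$
n-k+1\le\operatorname{NDim}(H_k(V))\le\operatorname{NDim}(H_k^*(V))\le n-2.
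$$

*In particular, both dimensions equal $n-2$ when $k=3$.*

*Proof.* The first inequality is Lemma 4.1, and the second holds because $H_k(V)\subseteq H_k^*(V)$.

For the third, suppose that $m$ tuples are N-shattered by $H_k^*(V)$. By Fact 2.2, each tuple contains a triplet constraint that one of its two labels satisfies and the other violates. Every choice of labels is realized by a tree. Hence every pattern of satisfying and violating these $m$ constraints is realized by a tree, and Theorem 3.1 gives $m\le n-2$. ∎

The main theorem follows.

**Theorem 4.3.** *Fix $k\ge3$. There are constants $C_1,C_2>0$, depending only on $k$, such that for $n>k$, for $\epsilon,\delta$ as in Lemma 2.4, and for $H$ equal to either $H_k(V)$ or $H_k^*(V)$,*

$$
C_1\frac{n+\log\frac1\delta}{\epsilon}\le m_H^r(\epsilon,\delta)\le C_2\frac{n\log\frac1\epsilon+\log\frac1\delta}{\epsilon},
$$

$$
C_1\frac{n+\log\frac1\delta}{\epsilon^2}\le m_H^a(\epsilon,\delta)\le C_2\frac{n+\log\frac1\delta}{\epsilon^2}.
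$$

*Proof.* Theorem 4.2 gives $\max\{2,n/k\}\le n-k+1\le\operatorname{NDim}(H)\le n$. The number of labels depends only on $k$. Apply Lemma 2.4. ∎

## 5 Conclusion

Recording only whether a triplet constraint holds leads to a statement about colorings that can be proved by contracting points. This one induction gives the exact Natarajan dimension of triplets, and with it the linear sample complexity of learning binary and non-binary trees from tuples of any constant size.

## A Littlestone Dimension and Online Learning

In the online setting, tuples arrive in an adversarial order and the learner predicts each label before seeing it. Its *regret* is its number of mistakes minus that of the best hypothesis.

The relevant dimension is defined by a game. In each round, one player offers a tuple with two distinct labels, and the other picks one of them. The *Littlestone dimension* $\operatorname{LDim}(H)$ is the largest number of rounds for which the first player, acting adaptively, can guarantee that some member of $H$ agrees with all the picks.

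**Lemma A.1 (Daniely et al., 2015, Section 5.1).** *Let $H\subseteq Y^X$ with $Y$ finite, and let $D=\operatorname{LDim}(H)$. On realizable sequences, some algorithm makes at most $D$ mistakes, and every randomized algorithm makes at least $D/2$ expected mistakes in the worst case. On arbitrary sequences of length $L\ge D$, the optimal expected regret is $O(\sqrt{LD\log(L|Y|)})$ and $\Omega(\sqrt{LD})$.*

As in Avdiukhin et al. (2023), we get the upper bound on the dimension by counting and the lower bound by encoding orderings as trees. Binary search replaces their tournament construction.

**Lemma A.2.** *For constant $k$, both $H_k(V)$ and $H_k^*(V)$ have Littlestone dimension $\Theta(n\log n)$.*

*Proof.* A hierarchical tree has fewer than $2n$ nodes and is specified by their parents, so there are at most $(2n)^{2n}$ trees. Different sequences of picks require different trees. Hence the dimension is at most $2n\log_2(2n)$.

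For the lower bound, define the *ladder* of an ordering to be the binary tree whose clusters are the singletons and the nonempty suffixes. Let $N=n-k+2$, which we may assume is at least $4$, and choose an integer $r$ with $N/4<2^r\le N/2$. Fix a list $Z$ of $k-2$ points and a disjoint list of $2^r-1$ *pivots*. The pivots determine $2^r$ gaps, including the two ends. At least $N/2$ points remain. Consider the orderings obtained by placing each remaining point in a gap and then appending $Z$.

For a remaining point $v$ and a pivot $p$, the ladder of such an ordering labels $\{v,p\}\cup Z$ by the ladder of $(v,p,Z)$ if $v$ precedes $p$, and by the ladder of $(p,v,Z)$ otherwise. These labels differ because $Z$ is nonempty. So one round of the game compares $v$ with $p$.

The first player runs a binary search for the gap of each remaining point, using $r$ rounds per point. Every outcome assigns each of these points a gap, and is therefore realized by a ladder. The game lasts at least $rN/2=\Omega(n\log n)$ rounds. ∎

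The two lemmas give the online bounds.

**Theorem A.3.** *For constant $k$, and for both binary and non-binary trees, the optimal realizable mistake bound is $\Theta(n\log n)$. On arbitrary sequences whose length $L$ is at least the Littlestone dimension, the optimal expected regret is $O(\sqrt{Ln\log n\log L})$ and $\Omega(\sqrt{Ln\log n})$.*
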